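\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{times}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage{xspace}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\opt}{\ensuremath{\mathrm{OPT}}\xspace}
\newcommand{\alg}{\ensuremath{\mathcal{A}}\xspace}
\newcommand{\rob}{\ensuremath{\mathcal{R}}\xspace}
\newcommand{\I}{\mathcal{I}}
\newcommand{\optI}{\mathrm{OPT}_{\I}}
\newcommand{\algI}{\mathcal{A}_{\I}}
\newcommand{\robI}{\mathcal{R}_{\I}}
\newcommand{\fpI}{\mathrm{FP}_{\I}}
\newcommand{\nn}{\ensuremath{\mathrm{NN}}\xspace}
\newcommand{\fp}{\ensuremath{\mathrm{FP}}\xspace}

\title{Robustifying Online Graph Exploration with a Single Counter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
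A strategy for exploring an unknown graph may be excellent on the inputs it was designed or trained for and very poor on others. Eberle, Lindermayr, Megow, N\"olke, and Schl\"oter proved that, for every $\lambda>0$, any such strategy can be made $(1+\frac1{2\lambda})(\lceil\log n\rceil+1)$-competitive while its cost grows by a factor of at most $3+4\lambda$. We give a short, self-contained proof of this theorem. Our scheme has no phases: it keeps one counter and makes one comparison per vertex, and its cost can be read off from that comparison. A one-line entropy inequality bounds the counter. The argument also lowers the factor $3+4\lambda$ to $1+2\lambda$, with no loss in the competitive ratio.
\end{abstract}

\section{Introduction}

A robot that maps a building has to plan its route before it has seen most of the rooms. Online graph exploration, introduced by Kalyanasundaram and Pruhs~\cite{KP94}, is a standard model for this task.

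An instance $\I=(G,s)$ consists of a connected undirected graph $G=(V,E)$ with $n$ labeled vertices and edge costs $c(e)\ge0$, together with a start vertex $s$. A searcher must walk from $s$ through all vertices and back to $s$, paying for each edge every time she uses it. She knows neither $G$ nor $n$ in advance. A vertex is \emph{explored} once she has visited it, and from then on she knows its incident edges, their costs, and their endpoints. We write $c(P)$ for the cost of a walk $P$ and $d$ for the distance in $G$. All logarithms are binary.

Let $\algI$ be the cost of an online algorithm \alg on $\I$, and let $\optI$ be the cost of an optimal tour, that is, a cheapest closed walk through all vertices. The algorithm is \emph{$\rho$-competitive} if $\algI\le\rho\cdot\optI$ for all $\I$. The classical benchmark is Nearest Neighbor (\nn), which always moves to a closest unexplored vertex and is $\frac12(\lceil\log n\rceil+1)$-competitive~\cite{RSL77}. Specialized algorithms can be much better on some graphs, such as planar ones, and much worse in general~\cite{KP94,MMS12}.

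The same risk arises when an algorithm relies on predictions~\cite{LV18,PSK18}. In the model of Eberle et al.~\cite{ELMNS22}, a prediction repeatedly names a known but unexplored vertex, following either a predicted tour or a depth-first traversal of a predicted spanning tree. It is \emph{perfect} if the tour is optimal or the tree is a minimum spanning tree, respectively. The algorithm Follow the Prediction (\fp) always obeys, and the \emph{error} $\eta$ is its cost minus its cost under a perfect prediction. An algorithm is \emph{$\alpha$-consistent} if it is $\alpha$-competitive when $\eta=0$, and \emph{$\beta$-robust} if it is $\beta$-competitive for all predictions.

\subsection{Our results}

We reprove Theorems~1 and~2 of~\cite{ELMNS22} in a stronger form. Put
\[
\beta_\lambda(n)=\Big(1+\frac1{2\lambda}\Big)\log n+\frac12 .
\]

\begin{theorem}\label{thm:pred}
Let $\lambda>0$, and let $\kappa=1$ for tour predictions and $\kappa=2$ for tree predictions. Online graph exploration admits a $\kappa(1+2\lambda)$-consistent and $\beta_\lambda(n)$-robust algorithm. With prediction error $\eta$, its cost is at most $(1+2\lambda)(\kappa\,\optI+\eta)$.
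\end{theorem}

This is the case $\alg=\fp$ of the main theorem, which applies to any algorithm.

\begin{theorem}\label{thm:rob}
For every $\lambda>0$, there is an online scheme \rob that uses an arbitrary online exploration algorithm \alg as a black box and satisfies, on every instance $\I$,
\[
\robI\le\min\big\{(1+2\lambda)\,\algI,\ \beta_\lambda(n)\,\optI\big\}.
\]
\end{theorem}

The statements in~\cite{ELMNS22} have $3+4\lambda$ in place of $1+2\lambda$, and $(1+\frac1{2\lambda})(\lceil\log n\rceil+1)$ in place of $\beta_\lambda(n)$. They therefore follow for all $n$ and $\lambda$.

The original proof, the only one we are aware of, inserts a budgeted phase of \nn before each move of \alg. For each phase, it estimates how far the last step overshoots the budget and how far the target of \alg has receded in the known graph, and it distinguishes two ways in which the phase can end. It then invokes a lemma of Rosenkrantz, Stearns, and Lewis~\cite{RSL77}. That lemma is proved by sorting the step lengths, shortcutting the optimal tour to the vertices with the longest steps, and summing over dyadic blocks.

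We replace both parts. At \emph{every} newly explored vertex, we add the distance to the nearest unexplored vertex to a global counter. We do so \emph{before} deciding where to go, and whether or not we then go there. The searcher follows \alg as far as the counter allows and takes an \nn step otherwise. Since a step is counted before it is taken, there is no overshoot. Since we measure progress along the walk of \alg itself, no distance to a target has to be tracked. Finally, each increment of the counter is paid for by a drop in the entropy of a partition of the optimal tour. The only outside fact we use is that a distribution on $n$ points has entropy at most $\log n$.

\subsection{Further related work}

From~\cite{ELMNS22} we keep the ideas of simulating \alg on its own view of the graph, interleaving it with \nn, and charging the cost to nearest-neighbor distances. Switching between two online algorithms by comparing accumulated costs is a familiar device; see, e.g.,~\cite{ABM93,MNS12}.

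Up to rounding, the statement of our Lemma~\ref{lem:entropy} goes back to~\cite{RSL77}. Read in reverse order, it bounds the cost of the greedy online Steiner tree~\cite{IW91}. Bounds of this kind also have folklore proofs by packing and by repeated halving. Our proof is a weighted form of the classical argument that charges a merge to its smaller part, here applied to arcs of a tour. Entropy-type sums over the edges of a minimum spanning tree occur in the $O(\log n/\log\log n)$-competitive analyses of Balig\'acs~\cite{Bal26} and Klimm~\cite{Kli26}.

Most recently, Balig\'acs, Coester, and Zbysi\'nski~\cite{BCZ26} announced a constant-competitive algorithm. These three works beat \nn asymptotically, with longer analyses. We need none of them, and the explicit bounds above hold for small $n$ as well.

\section{A robustification scheme without phases}

Fix $\lambda>0$, an algorithm \alg, and an instance $\I$. If \alg is randomized, fix its random choices too. Let $W$ be the closed walk that \alg would produce on $\I$ if run alone, so that $c(W)=\algI$. From now on, ``explored'' means visited by \rob.

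\subsection{The scheme}

The scheme, given in Algorithm~\ref{alg:rob}, advances along $W$. When the counter $N$ is too small to justify the next advance, it makes a detour of \nn steps, which it retraces before continuing on $W$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{The single-counter scheme \rob.}\label{alg:rob}
$N\gets0$\;
\While{some vertex is unexplored}{
  $P\gets$ a shortest path from the current vertex to the set of unexplored vertices\;
  $Q\gets$ the prefix of $W$ that ends at the first unexplored vertex on $W$\;
  $N\gets N+c(P)$\label{line:count}\;
  \eIf{$\lambda\cdot c(Q)\le N$}{
    \emph{\alg step:} retrace all \nn steps made since the previous \alg step (or since the start), then continue along $W$ to the end of $Q$\;
  }{
    \emph{\nn step:} traverse $P$\;
  }
}
return to $s$ along a shortest path\;
\end{algorithm}

Both $P$ and $Q$ can be found online. We let $P$ end at its first unexplored vertex. Every edge of such a path has an explored endpoint, so all candidates for $P$ are known. To find $Q$, simulate \alg from $s$, showing it only what it would see on its own, until it steps onto an unexplored vertex. This requires only the edges incident to explored vertices. When the loop ends, all of $G$ is known.

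\subsection{Analysis}

Each iteration explores exactly one vertex and ends there. Hence, if $v_1=s,v_2,\dots,v_n$ is the order of exploration, iteration $i$ increases $N$ by
\[
r_i=\min_{j>i}d(v_i,v_j).
\]
The sum of these increments is small, whatever the order.

\begin{lemma}\label{lem:entropy}
Every ordering $v_1,\dots,v_n$ of $V$ satisfies $\sum_{i<n}r_i\le\frac12\log n\cdot\optI$.
\end{lemma}

\begin{proof}
If $\optI=0$, all distances vanish. Otherwise, scale the costs so that $\optI=1$. View an optimal tour as a circle of length $1$, and mark on it one visit to each vertex. The marks of $v_i,\dots,v_n$ cut the circle into $n-i+1$ arcs, possibly of length zero. Let $H_i=\sum x\log(1/x)$ be the entropy of their lengths $x$, where arcs of length zero contribute $0$. Then $H_1\le\log n$ and $H_n=0$.

For $i<n$, erasing the mark of $v_i$ merges two arcs, of lengths $x$ and $y$, say. Each leads from $v_i$ to some $v_j$ with $j>i$, so $x,y\ge r_i$. If $x,y>0$, then $(x+y)^2\ge4xy$ gives
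\[
H_i-H_{i+1}=x\log\frac{x+y}{x}+y\log\frac{x+y}{y}\ \ge\ r_i\log\frac{(x+y)^2}{xy}\ \ge\ 2r_i .
\]
If $xy=0$, then $H_i-H_{i+1}=0=2r_i$. Summing over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rob}]
Let $N$ be the final value of the counter. Let $a$ be the value of $c(Q)$ in the last \alg step, and let $b$ be the total cost of the \nn steps; each is $0$ if there is no such step. Then
\begin{equation}\label{eq:three}
a\le N/\lambda,\qquad b\le N,\qquad b\le\lambda\,\algI .
\end{equation}
The first inequality holds because the last \alg step passed the test and the counter never decreases. For the other two, consider the test just before the last \nn step. By Line~\ref{line:count}, the counter already included all of~$b$. As the test failed, the counter was less than $\lambda\,c(Q)\le\lambda\,\algI$.

During the loop, the searcher walks once along a prefix of $W$ of cost $a$, and at most twice along the path of each \nn step. She could then get back to $s$ by retracing the remaining \nn steps and finishing $W$. Her actual return is no more expensive, so~\eqref{eq:three} yields
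\[
\robI\le\algI+2b\le(1+2\lambda)\,\algI .
\]
The return also costs at most $\frac12\optI$, because an optimal tour splits into two walks between $v_n$ and $s$. Thus, by~\eqref{eq:three} and Lemma~\ref{lem:entropy},
\[
\robI\le a+2b+\tfrac12\optI\le\Big(2+\frac1\lambda\Big)N+\tfrac12\optI\le\beta_\lambda(n)\,\optI .\qedhere
\]
\end{proof}

Retracing only serves to keep the accounting simple. An implementation may replace each \alg step by a shortest path with the same endpoints and explored inner vertices. This changes no decision and does not increase the cost.

\section{Exploration with untrusted tours and trees}

Algorithm \fp reaches each suggested vertex, and finally $s$, by a shortest known path. We regard the predictor as part of \fp, so that it is queried on the states of the simulated run. The following bound is from~\cite{ELMNS22}; we include a proof for completeness.

\begin{lemma}\label{lem:fp}
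For tour and tree predictions, $\fpI\le\kappa\,\optI+\eta$.
\end{lemma}

\begin{proof}
By the definition of $\eta$, it suffices to consider a perfect prediction. It always names the first unexplored vertex on a closed walk $T$ from $s$, where $T$ is an optimal tour or a depth-first traversal of a minimum spanning tree. The latter uses each tree edge twice, and every tour contains a spanning tree, so $c(T)\le\kappa\,\optI$ in both cases. The part of $T$ from one target to the next has only explored inner vertices and is therefore known. Hence \fp pays at most the cost of this part, and at most $c(T)$ overall.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
Apply Theorem~\ref{thm:rob} with $\alg=\fp$. By Lemma~\ref{lem:fp}, the cost is at most
\[
\min\big\{(1+2\lambda)(\kappa\,\optI+\eta),\ \beta_\lambda(n)\,\optI\big\}.\qedhere
\]
\end{proof}

\section{Conclusion}

The robustification theorem of Eberle et al.\ follows from the three inequalities in~\eqref{eq:three} and a telescoping sum. The proof also shows that the factor $3$, which remains in their bound as $\lambda\to0$, can be avoided: for $0<\varepsilon\le1$, any exploration algorithm can be made $O(\varepsilon^{-1}\log n)$-competitive at a factor of $1+\varepsilon$ in its cost. In view of~\cite{BCZ26}, it is natural to ask whether this factor is compatible with a competitive ratio that depends on $\varepsilon$ alone.

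\end{document}
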